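# Minimax Rates and the Value of Adaptivity in Pool-Based Batch Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pool-based batch active learning in the noisy linear model of Gentile, Wang and Zhang. We determine the minimax excess risk, up to logarithmic factors, as a joint function of the dimension $d$, the label budget $N$ and the pool size $T$. The rate changes at $N=d^2$. Above this threshold, and for pools that are not too small, one batch chosen before any label is seen is optimal up to a constant factor, even among fully sequential algorithms. The earlier guarantee needed logarithmically many batches and lost powers of $\log T$. Below the threshold the earlier rate is not optimal. We give a polynomially faster rate and a matching lower bound, and we show that one batch cannot attain it. We also remove the extra factor of $d$ from the bounds for the logistic model, answering a question of those authors. All our algorithms are computationally efficient.

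## 1 Introduction

An active learner saves labels by choosing which examples to have annotated. Each exchange with the annotators has a cost of its own, so labels are usually requested in batches. One then wants to know how many labels are needed, and how many batches.

In the *pool-based* model the learner chooses among $T$ unlabeled points that it sees in advance. Gentile, Wang and Zhang (2022), henceforth GWZ, analyzed this model for linear conditional label probabilities under a low-noise condition with exponent $\alpha$. Their main theorem gives excess risk $(d/T)^{\frac{1+\alpha}{2+\alpha}}$ from $d^{\frac{\alpha}{2+\alpha}}T^{\frac{2}{2+\alpha}}$ labels, each up to a factor $\log^2T$, in $O(\log T)$ stages. In terms of the number $N$ of labels, this is the rate $(d/N)^{\frac{1+\alpha}{2}}$.

We keep their assumptions and show that the minimax rate is $r_{\rm lab}(N)+r_{\rm pool}(T)$, up to logarithmic factors, where

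$$
r_{\rm lab}(N)=\begin{cases}(d/N)^{\frac{1+\alpha}{2}} & N\ge d^2,\\[1mm] N^{-\frac{1+\alpha}{4}} & N<d^2,\ \alpha\le 3,\\[1mm] N^{-1}\min\{1,d/N\}^{\frac{\alpha-3}{2}} & N<d^2,\ \alpha>3,\end{cases}
\qquad
r_{\rm pool}(T)=\min\Big\{(d/T)^{\frac{1+\alpha}{2+\alpha}},\,T^{-\frac{1+\alpha}{4+\alpha}}\Big\}.
$$

### 1.1 Content and contributions

1. One batch of $N$ labels, followed by one ridge regression, gives excess risk $O\big((d/N)^{\frac{1+\alpha}{2}}+(d/T)^{\frac{1+\alpha}{2+\alpha}}\big)$, with no logarithm of $d$, $N$ or $T$ (Theorem 4.1).
2. A stage-wise variant chooses its own budget without knowing $\alpha$, as the algorithm of GWZ does. It satisfies their three bounds with the factors $\log^2T$ removed (Theorem 4.2).
3. A second algorithm attains $r_{\rm lab}(N)+r_{\rm pool}(T)$, up to logarithmic factors, for all $d$, $N$ and $T$ (Theorem 5.1). For example, take $\alpha=1$ and $d=\sqrt T$. GWZ obtain risk $T^{-1/3}$ from $T^{5/6}$ labels, and we obtain risk $T^{-2/5}$ from $T^{4/5}$ labels.
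4. We prove the matching lower bound for fully sequential algorithms, and a stronger lower bound for a single batch (Theorem 5.2).
5. For the logistic model we obtain the same dependence on $d$ as in item 1 (Theorem 6.1). GWZ left this open.

## 2 Preliminaries and Notation

The pairs $(x_1,y_1),\dots,(x_T,y_T)$ are i.i.d., with $x_i$ in the unit ball of $\mathbb R^d$ and $y_i\in\{-1,+1\}$. The learner sees all the $x_i$ and may query at most $N$ labels. Querying an index twice returns the same label. A *batch* is a set of queries fixed before any of its answers is seen.

Let $m(x)=\mathbb E[y\mid x]$ and $z^*(x)=\langle w^*,x\rangle$. In the *linear model*, $m=z^*$ and $\|w^*\|\le1$. In the *logistic model*, $m=\tanh(z^*/2)$ and $\|w^*\|\le R$ for a known $R\ge1$. We write $\mathbb E_x$ and $\mathbb P_x$ for averages over a fresh point. The excess risk of a classifier $h$ is

$$\mathcal E(h)=\mathbb E_x\big[|m(x)|\,\mathbf 1\{h(x)\ne \operatorname{sgn} m(x)\}\big].$$

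We assume the low-noise condition of Mammen and Tsybakov (1999). For some $\alpha\ge0$ and $\epsilon_0\in(0,1]$, both unknown to the learner,

$$\mathbb P_x(|m(x)|<\epsilon)\le\epsilon^\alpha\qquad\text{for all }\epsilon\in(0,\epsilon_0].\tag{1}$$

This implies $\mathbb P_x(|m|\le t)\le(t/\epsilon_0)^\alpha$ for all $t>0$. Since $|m|\le|z^*|$, both inequalities also hold for $z^*$. The letter $C$ denotes absolute constants, and $\lesssim$ hides factors depending only on $\alpha$ and $\epsilon_0$.

For an index set $S$ and a parameter $\lambda\ge1$, put

$$A_S=\lambda I+\sum_{i\in S}x_ix_i^\top,\qquad q_S(x)=x^\top A_S^{-1}x .$$

The *leverage* $q_S(x)$ is the square of the diversity measure of GWZ, who take $\lambda=1$. It is at most $1/\lambda$, it decreases as $S$ grows, and $\sum_{i\in S}q_S(x_i)\le d$. For a region $U$ we write $\Sigma_U=\mathbb E_x[xx^\top\mathbf 1_U]$.

The three cases in the definition of $r_{\rm lab}$ can be written as one formula, valid for real $N\ge1$:

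$$r_{\rm lab}(N)=\max_{0<t\le\min\{1,\sqrt{d/N}\}}\ t^{1+\alpha}\min\Big\{1,\frac1{Nt^4}\Big\}.\tag{2}$$

## 3 Related work

The closest work is GWZ, whose results we quote from the arXiv version. Their linear model comes from selective sampling (Cavallanti et al., 2008; Dekel et al., 2012). In that literature, Cesa-Bianchi et al. (2009) estimate margins to accuracy $\epsilon$ from $\tilde O(d/\epsilon^2)$ queries, using a leverage-type rule that ignores the labels; see also Orabona and Cesa-Bianchi (2011). The idea that one batch can suffice, up to logarithmic factors, is therefore implicit in their work. Theorem 4.1 adds a design for which these factors disappear. Kernel versions of the earlier results replace $d$ by spectral quantities of the data, whereas Theorem 5.1 is uniform over all marginals.

Later work treats general regression classes (Zhu and Nowak, 2022; Sekhari et al., 2023; Ganju et al., 2025). For linear functions its label bounds are at least of order $d\,\epsilon^{-2/(1+\alpha)}$ at excess risk $\epsilon$. To our knowledge, the bound of GWZ has remained the best one for the present problem. In passive learning, Hanneke, Wang and Xu (2026) removed the logarithm from the low-noise rate for VC classes. The pool term of Theorem 4.1 equals their rate. We reach it in a narrower model, but efficiently and from a fraction of the labels.

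Several of our tools are borrowed. Local search for D-optimal designs goes back to Fedorov (1972) and was analyzed by Madan et al. (2019). Passing from pointwise tail bounds to plug-in rates is due to Audibert and Tsybakov (2007). Sampling in shrinking margin regions is the method of Balcan et al. (2007) and GWZ, and the effective dimension $t^{-2}$ at margin $t$ is familiar from margin bounds. Our lower bound hides a few flipped points among many, as in Hanneke and Yang (2015), and uses the standard bandit change of measure (Lattimore and Szepesvári, 2020, Ch. 15).

For the logistic model, Jun et al. (2021) prove dimension-free confidence bounds when all design points have leverage $O(1/d)$, a condition that a finite pool need not allow. Bae and Lee (2026) obtain such bounds inside a bandit algorithm, by a one-step correction with sample splitting. We also use a one-step correction, with the inverse-variance weights of Guo et al. (2021). We reweight the pilot fit for each test point, which makes the bound valid for every design.

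## 4 The linear case

Algorithm 1 selects its whole batch from the unlabeled pool.

> **Algorithm 1: one batch.** Input: the pool, a budget $N$, and $\lambda\ge1$. Set $\tau=168d/N$ and $S=\emptyset$.
>
> 1. Color each index red or blue by an independent fair coin.
> 2. While one of the following moves is possible, make it: add a red $i\notin S$ with $q_S(x_i)>\tau$, or delete an $i\in S$ with $q_S(x_i)<\tau/16$.
> 3. Scan the blue indices once, in order, adding $i$ whenever $q_S(x_i)>\tau$. If $|S|>N$ at the end, reset $S=\emptyset$.
> 4. Query the labels in $S$ and compute $\hat w=A_S^{-1}\sum_{i\in S}y_ix_i$. Output the sign of $\hat z(x)=\langle\hat w,x\rangle$.

A purely greedy design keeps points that were diverse when chosen but later became redundant, and this costs a logarithm in the number of labels. The deletions in step 2 prevent it.

Step 3 makes the design generalize. Each blue point is a fresh test of the current design, so the scan controls the region

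$$H=\{x:q_S(x)>\tau\}$$

that the final design covers poorly. This replaces uniform convergence, which would cost another logarithm.

### 4.1 Analysis

Full proofs of all theorems are in the appendices.

**Theorem 4.1.** *In the linear model, run Algorithm 1 with $\lambda=\log(7/\delta)$. It makes $O(N\log(1+T))$ moves in step 2 and queries one batch of at most $N$ labels. With probability at least $1-\delta$,*

$$\mathcal E(\operatorname{sgn}\hat z)\lesssim\Big(\frac{d\lambda}{N}\Big)^{\frac{1+\alpha}{2}}+\Big(\frac{d+\lambda}{T}\Big)^{\frac{1+\alpha}{2+\alpha}} .$$

*Proof sketch.* Every move increases $\Phi(S)=\log\det A_S-\tau|S|/4$. Deleting a random half of any set lowers its log-determinant by only $O(d)$. It follows that step 2 ends within $O(d)$ of the maximum of $\Phi$ over the *whole* pool. The leverages of the points added in step 3 therefore sum to $O(d)$, which gives $\mathbb E_x[q_S\mathbf 1_H]=O(d/T)$.

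Outside $H$, the error of $\hat z$ is sub-Gaussian at scale $\sqrt{d/N}$, and this gives the first term. The integrated squared error on $H$ is $O((d+\lambda)/T)$, and this gives the second. ∎

### 4.2 Choosing the budget

The algorithm of GWZ takes no budget and decides by itself when to stop. We can do the same. Split the pool into three parts $\mathcal P_1,\mathcal P_2,\mathcal P_3$ of size $\lfloor T/3\rfloor$, and set $\lambda=\log(18/\delta)$ and $\rho=8$.

At stage $\ell=0,1,\dots$, run Algorithm 1 on $\mathcal P_1$ with budget $N_\ell=336\rho\lambda d\,4^\ell$, obtaining $\hat z_\ell$ and $H_\ell$. Measure the remaining doubt about a point by

$$g_\ell(x)=1\ \text{ on }H_\ell,\qquad g_\ell(x)=\exp\big(-4^\ell\hat z_\ell(x)^2/2\big)\ \text{ elsewhere}.$$

Stop at the first $\ell$ with $\sum_{x\in\mathcal P_2}g_\ell(x)\le19N_\ell$. Return the output of Algorithm 1 on $\mathcal P_3$ with budget $N_\ell$.

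**Theorem 4.2.** *Let $T\ge3$ and $\kappa=1+\min\{\alpha\log(e/\epsilon_0),\log T\}$. With probability at least $1-\delta$, the excess risk, the number $N_T$ of labels and the number $L$ of batches satisfy*

$$
\begin{aligned}
\mathcal E&\le C\sqrt\kappa\,\lambda\,\max\Big\{\Big(\frac dT\Big)^{\frac{1+\alpha}{2+\alpha}},\frac d{T\epsilon_0}\Big\},\\
N_T&\le C\kappa\lambda\,\max\Big\{d^{\frac\alpha{2+\alpha}}T^{\frac2{2+\alpha}},\frac d{\epsilon_0^2}\Big\},\\
L&\le\max\Big\{\frac{\log_2(T/d)}{2+\alpha},\log_2\frac1{\epsilon_0}\Big\}+\frac12\log_2\kappa+4 .
\end{aligned}
$$

We add two comments.

1. The main theorem of GWZ has the same form, with $\log^2(T/\delta)\,(1+\log^2(1/\epsilon_0))$ in place of $\sqrt\kappa\lambda$ and $\kappa\lambda$. Our factors are never larger in order, and they stay bounded as $T$ grows.
2. If a constant batch size $B$ is imposed, the set $S$ of Algorithm 1 can be cut into pieces of size $B$. Fewer than $B$ labels are wasted, against $O(B\log T)$ in GWZ, and the model is trained once.

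## 5 The high-dimensional case

We stay with the linear model. Estimating $m$ to accuracy $t$ on the whole pool by an optimal design takes about $d/t^2$ labels. The norm constraint offers a second route. With ridge parameter about $t^{-2}$, the *noise* in the estimate is below $t$ at each point, whatever the design. The price is a bias. After $n$ random labels from a region, however, the bias exceeds $t$ on only a fraction of about $1/(nt^4)$ of that region.

Algorithm 2 uses the design as far as the budget allows, and then continues with growing regularization.

> **Algorithm 2: all dimensions.** Input: the pool, $N\le T$, and $\delta$. Set $\lambda=\log(8dT/\delta)$, $K=\lceil\log_2T\rceil$ and $n=\lfloor N/(2K+1)\rfloor$. If $n<2\lambda$, output any classifier. Otherwise split the pool into blocks $0,\dots,K$ of size $T'=\lfloor T/(K+1)\rfloor$.
>
> 1. Run Algorithm 1 on block 0 with budget $n$, obtaining $\hat z_0$ and $H$. Let $v^2=2688d\lambda/n$ and $V=\{x\notin H:|\hat z_0(x)|\le v\}$. Predict $\operatorname{sgn}\hat z_0$ outside $H\cup V$.
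> 2. In parallel for $U_1=H$ and $U_1=V$, do the following for $\ell=1,\dots,K$, with $t_\ell=2^{-\ell}$ and $d_\ell=\min\{d,t_\ell^{-2}\}$:
>    - query the first $n$ points of block $\ell$ that lie in $U_\ell$, or all of them if there are fewer;
>    - let $\hat z_\ell$ be the ridge estimate from these labels, with parameter $\lambda_\ell=32\lambda d_\ell$;
>    - set $U_{\ell+1}=\{x\in U_\ell:|\hat z_\ell(x)|\le t_\ell\}$, and predict $\operatorname{sgn}\hat z_\ell$ on $U_\ell\setminus U_{\ell+1}$.
> 3. Predict $+1$ on the remaining points.

### 5.1 Analysis

**Theorem 5.1.** *Algorithm 2 queries at most $N$ labels in at most $K+1$ batches. With probability at least $1-\delta$, its output satisfies*

$$\mathcal E\lesssim\lambda^{2+\alpha}\big(r_{\rm lab}(N)+r_{\rm pool}(T)\big).$$

*Proof sketch.* At scale $t\le\sqrt{d/N}$ the active region has mass about $t^\alpha$. A fraction $1/(Nt^4)$ of it is estimated badly, and each such point costs $O(t)$. This is the expression in (2). A region of mass $t^\alpha$ contains only about $Tt^\alpha$ pool points, which accounts for $r_{\rm pool}$. ∎

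### 5.2 Lower bounds

**Theorem 5.2.** *Let $d\ge3$, $\epsilon_0\le1/4$ and $1\le N\le T$. Consider any algorithm that queries at most $N$ labels. It may be randomized and fully sequential, know the marginal distribution, and output any classifier.*

*(a) On some linear instance satisfying (1), with probability at least $1/7$,*
$$\mathcal E\gtrsim r_{\rm lab}(N)+r_{\rm pool}(T).$$

*(b) If the algorithm uses one batch, then on some such instance, with probability at least $1/7$,*
$$\mathcal E\gtrsim\min\big\{(d/N)^{\frac{1+\alpha}2},\,N^{-\frac{1+\alpha}{4+\alpha}}\big\}.$$

These bounds show when adaptivity helps.

1. Suppose $N\ge d^2$ and $T\ge d^{2+\alpha/2}$. Then (a) matches Theorem 4.1 at any fixed $\delta<1/7$, so sequential querying gains at most a constant factor over one batch.
2. Suppose $\alpha>0$, $d\ge N^{1/2+\eta}$ for a fixed $\eta>0$, and the pool term is negligible. Then (b) exceeds the minimax rate by a power of $N$.

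## 6 The logistic case

The logistic bounds of GWZ carry an extra factor $d$, because their confidence intervals have width $\sqrt{d\,q_S(x)}$. We remove it by changing the estimator.

Let $\mu(z)=\tanh(z/2)$ and $\omega(z)=1/\mu'(z)=1+\cosh z$. Given $S$ and a bound $b$, let

$$\mathcal K=\{w:\|w\|\le R,\ |\langle w,x_i\rangle|\le b\text{ for all }i\in S\}.$$

For a test point $x$, put $a_i=x^\top A_S^{-1}x_i$ and compute

$$
w_x\in\arg\min_{w\in\mathcal K}\sum_{i\in S}|a_i|\log\big(1+e^{-y_i\langle w,x_i\rangle}\big),\qquad
\hat z(x)=\sum_{i\in S}a_i\big[z_i+\omega(z_i)(y_i-\mu(z_i))\big],\tag{3}
$$

where $z_i=\langle w_x,x_i\rangle$. Each prediction takes one convex program. Write $\rho_b=144R^2(1+\cosh b)^4$.

We can use (3) with $b=R$ in Algorithm 1. A second batch moves the exponential dependence on $R$ out of the leading terms, by the localization idea of GWZ.

> **Algorithm 3: two batches.** Input: the pool, $N$, $R$ and $\lambda$. Set $\lambda_0=\lambda+\log T$ and $N_0=504\rho_R\lambda_0d$.
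>
> 1. Run Algorithm 1 on the first half of the pool with parameters $N_0,\lambda_0$, using (3) with $b=R$. Obtain $\hat z_0$ and $H_0$, and let $U=\{x\notin H_0:|\hat z_0(x)|\le1\}$.
> 2. Run Algorithm 1 on the vectors $x_i\mathbf 1_U(x_i)$ of the second half with parameters $N/2,\lambda$, using (3) with $b=2$. Obtain $\hat z$.
> 3. Predict $\operatorname{sgn}\hat z$ on $U$ and $\operatorname{sgn}\hat z_0$ elsewhere.

**Theorem 6.1.** *In the logistic model, let $T\ge2$, $\lambda=\log(14/\delta)$ and $r(D)=(D/N)^{\frac{1+\alpha}2}+(D/T)^{\frac{1+\alpha}{2+\alpha}}$. Each of the following holds with probability at least $1-\delta$.*

*(a) Algorithm 1, with estimator (3) and $b=R$, has $\mathcal E\lesssim r(\rho_Rd\lambda)$.*

*(b) If $N\ge2N_0$, Algorithm 3 queries at most $N$ labels and has $\mathcal E\lesssim r(R^2d\lambda)+N_0/T$.*

*Moreover, Theorem 4.2 holds for the estimator in (a) with $\rho=\rho_R$, once its first two bounds are multiplied by $\rho_R$.*

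Here $N_0=O(R^2e^{4R}d\log(T/\delta))$, so the lower-order term is also linear in $d$.

## 7 Conclusions and open questions

We have found the minimax rate of pool-based active learning in the noisy linear model, and located the budget $N\approx d^2$ below which interaction becomes necessary. For fixed $R$, the logistic model admits the same one-batch bound in $d$, $N$ and $T$ as the linear model.

Several questions remain. Theorem 5.1 is tight only up to logarithmic factors, and we do not know the fewest batches that attain its rate. We have not determined the optimal dependence on $\delta$ or $R$. The classifiers of Sections 5 and 6, unlike those of Section 4, are not halfspaces. Finally, we have not treated the general nonlinear classes considered by GWZ.

## A Proofs for Section 4

We first analyze the design. This part involves no labels.

**Lemma A.1.** *Step 2 of Algorithm 1 makes at most $N\log(1+T)$ moves. With probability at least $1-5e^{-\lambda}$, no reset occurs and*

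$$\mathbb E_x[q_S\mathbf 1_H]\le\frac{1224\,d}T,\qquad\mathbb P_x(H)\le\frac{8N}T,\qquad T\,\Sigma_H\preceq8\Big(1+\frac{\log d}\lambda\Big)A_S .$$

*Proof.* **The potential.** Let $\Phi(S)=\log\det A_S-\tau|S|/4$. Adding a point of leverage $q\in(\tau,1]$ increases $\Phi$ by $\log(1+q)-\tau/4\ge q/4$.

A member of $S$ has leverage $q\le1/(1+\lambda)\le1/2$. Deleting it changes $\log\det A_S$ by $\log(1-q)\ge-2q$. If $q<\tau/16$, the deletion therefore increases $\Phi$ by at least $\tau/8$. Since $\Phi(S)-\Phi(\emptyset)\le d\log(1+T)$, the bound on the number of moves follows.

Let $S_0$ be the set after step 2. Let $S^*$ maximize $\Phi$ over all subsets of the pool, chosen independently of the colors. Neither set admits a deletion move, and the leverages within a set sum to at most $d$. Hence

$$|S_0|,\ |S^*|\le16d/\tau .$$

Let $S'$ be the red part of $S^*$. By concavity of $\log\det$, and because no red point can be added to $S_0$,

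$$\log\det A_{S'}-\log\det A_{S_0}\le\sum_{i\in S'\setminus S_0}q_{S_0}(x_i)\le16d.\tag{4}$$

**Random halving.** Condition on the pool. Reveal the colors in $S^*$ one at a time, deleting each blue point when it is revealed. Let $u_j\le1/(1+\lambda)$ be the leverage of the $j$-th point in the current set just before its color is revealed. Let $c_j$ indicate that it is blue.

The current set always contains $S'$, so

$$\sum_j(1-c_j)u_j\le\sum_{i\in S'}q_{S'}(x_i)\le d .$$

Both $c_ju_j$ and $(1-c_j)u_j$ have conditional mean $u_j/2$. Apply Lemma D.1 to each, with $b=1/\lambda$ and $s=\lambda$. With probability at least $1-2e^{-\lambda}$ we get $\sum_ju_j/2\le2d+2$, and then $\sum_jc_ju_j\le4d+5\le9d$. On this event,

$$\log\det A_{S^*}-\log\det A_{S'}\le2\sum_jc_ju_j\le18d.\tag{5}$$

**The scan.** By (4), (5) and $\tau|S_0|/4\le4d$, we have $\Phi(S^*)-\Phi(S_0)\le38d$. Let $Q$ be the sum of the leverages of the points added in step 3, each taken just before its insertion. Then $Q\le152d$. So $|S|\le(16+152)d/\tau=N$, and no reset occurs.

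**Generalization.** If $T<8\lambda$, the first and third claims follow from $q_S\le1/\lambda$ and $\Sigma_H\preceq I$. Otherwise, Hoeffding's inequality gives at least $T/4$ blue points with probability at least $1-e^{-\lambda}$.

Condition now on the colors and the red points, so that the blue points are i.i.d. Let $q_j$ be the leverage function just before the $j$-th blue point $x'_j$ is scanned. When no reset occurs, $q_j\ge q_S$ everywhere.

The variables $q_j(x'_j)\mathbf 1\{q_j(x'_j)>\tau\}$ lie in $[0,1/\lambda]$ and sum to $Q$. Their conditional means are at least $\mathbb E_x[q_S\mathbf 1_H]$. Likewise, the matrices $x'_jx_j'^\top\mathbf 1\{q_j(x'_j)>\tau\}$ sum to at most $A_S-\lambda I$, and their conditional means are at least $\Sigma_H$. By Lemma D.1, with probability at least $1-2e^{-\lambda}$,

$$\tfrac T4\,\mathbb E_x[q_S\mathbf 1_H]\le2Q+2\le306d,\qquad\tfrac T4\,\Sigma_H\preceq2A_S+2(\log d)I .$$

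These give the first and third claims. The second follows from the first by Markov's inequality. ∎

Next we turn to estimation. Write $\Delta=\hat z-z^*$. Call an estimator *$\rho$-accurate* if, conditionally on the pool and on $S$,

$$\mathbb E\exp\Big(\frac{\Delta(x)^2}{\rho\,q_S(x)}\Big)\le e^\lambda\qquad\text{for every }x,\tag{6}$$

with the convention $0/0=0$.

Consider ridge regression on a set $S$ chosen without looking at its labels. With $\xi_i=y_i-m(x_i)$,

$$A_S^{1/2}(\hat w-w^*)=Z-\lambda A_S^{-1/2}w^*,\qquad Z=A_S^{-1/2}\sum_{i\in S}\xi_ix_i,\qquad\|\lambda A_S^{-1/2}w^*\|^2\le\lambda.\tag{7}$$

Hoeffding's lemma gives $\mathbb Ee^{\langle u,Z\rangle}\le e^{\|u\|^2/2}$. Thus $\Delta=\zeta+\beta$, where the noise $\zeta(x)=\langle Z,A_S^{-1/2}x\rangle$ is sub-Gaussian with variance proxy $q_S(x)$, and the bias satisfies $\beta(x)^2\le\lambda q_S(x)$.

Since $\mathbb Ee^{\zeta^2/(4q_S)}\le\sqrt2$, the left side of (6) with $\rho=8$ is at most $\sqrt2\,e^{\lambda/4}\le e^\lambda$. So ridge regression is 8-accurate.

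For a $\rho$-accurate estimator, define

$$W=\exp\Big(\frac{\Delta^2}{\rho\lambda q_S}\Big),\qquad v^2=2\rho\lambda\tau=\frac{336\rho\lambda d}N,\qquad\psi(v)=\mathbb E_x\,e^{-z^{*2}/v^2}.$$

Then $W\ge1$ everywhere, and $W\ge e^{2\Delta^2/v^2}$ outside $H$. By (1),

$$\psi(v)=\int_0^\infty\mathbb P_x(|z^*|<v\sqrt s)\,e^{-s}\,ds\lesssim v^\alpha.\tag{8}$$

**Lemma A.2.** *Let $f\ge0$ be a bounded function that does not depend on the labels, and let $\theta\ge1$. Then $\mathbb E_x[fW]\le e^2\theta\,\mathbb E_xf$ with probability at least $1-e^{-\lambda}/\theta$.*

*Proof.* We may assume $\mathbb E_xf=1$. Jensen's inequality and (6) give $\mathbb E(\mathbb E_x[fW])^\lambda\le\mathbb E_x[f\,\mathbb EW^\lambda]\le e^\lambda$. Apply Markov's inequality. ∎

**Lemma A.3.** *Run Algorithm 1 with a $\rho$-accurate estimator. With probability at least $1-7e^{-\lambda}$, for all $\gamma\in(0,\epsilon_0]$,*

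$$\mathcal E(\operatorname{sgn}\hat z)\le\mathbb E_x\big[|z^*|\,\mathbf 1\{|\Delta|\ge|z^*|\}\big]\le e^2v\psi(v)+\gamma^{1+\alpha}+\frac{C\rho\lambda d}{T\gamma}.$$

*For ridge regression in the linear model, $\rho\lambda d$ in the last term may be replaced by $d+\lambda$.*

*Proof.* A wrong sign forces $|\Delta|\ge|z^*|$, and $|m|\le|z^*|$. This gives the first inequality.

Outside $H$ the integrand is at most $|z^*|e^{-2z^{*2}/v^2}W\le v\,e^{-z^{*2}/v^2}W$. By Lemma A.2, this part contributes at most $e^2v\psi(v)$.

On $H$, split according to whether $|z^*|<\gamma$. The contribution is at most $\gamma^{1+\alpha}+\mathbb E_x[\Delta^2\mathbf 1_H]/\gamma$. Since $\Delta^2\le\rho\lambda q_SW$, Lemmas A.1 and A.2 give $\mathbb E_x[\Delta^2\mathbf 1_H]\le C\rho\lambda d/T$.

For ridge regression, replace this last step as follows. Let $M=TA_S^{-1/2}\Sigma_HA_S^{-1/2}$. Lemma A.1 gives $\operatorname{tr}M\le1224d$ and $\lambda\|M\|\le8(\lambda+\log d)$. By (7) and Lemma D.2, with probability at least $1-e^{-\lambda}$,

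$$T\,\mathbb E_x[\Delta^2\mathbf 1_H]\le2Z^\top MZ+2\lambda\|M\|\le4\operatorname{tr}M+8\lambda\|M\|\le C(d+\lambda).\qquad∎$$

**Proof of Theorem 4.1.** The risk bound is trivial if $d+\lambda>T$. Otherwise apply Lemma A.3 with $\gamma=\epsilon_0((d+\lambda)/T)^{1/(2+\alpha)}$, and use (8). The number of moves is bounded in Lemma A.1. ∎

**Proof of Theorem 4.2.** We use only that the estimator is $\rho$-accurate. Put

$$D=\rho\lambda d,\qquad T'=\lfloor T/3\rfloor,\qquad\gamma=\min\{(D/T)^{1/(2+\alpha)},\epsilon_0\}.$$

We first claim that

$$\psi(\gamma/\sqrt\kappa)\le2D/(T\gamma^2).\tag{9}$$

In (8), the range $s\le\kappa$ contributes at most $\gamma^\alpha$. If $\kappa=1+\log T$, the rest is at most $1/T$. Otherwise $\kappa=1+\alpha\log(e/\epsilon_0)\ge\alpha$. Then $(s/\kappa)^{\alpha/2}\le e^{(s-\kappa)/2}$ for $s\ge\kappa$, so the rest is at most $2(\gamma/\epsilon_0)^\alpha e^{-\kappa}\le\gamma^\alpha$. Both $\gamma^\alpha$ and $1/T$ are at most $D/(T\gamma^2)$, which proves (9).

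The designs do not depend on labels. We may therefore regard every stage as defined, whether or not it is reached, and apply the lemmas to each. At stage $\ell$ we have $v=v_\ell=2^{-\ell}$. From $z^{*2}/2-\Delta^2\le\hat z^2\le2z^{*2}+2\Delta^2$ we obtain

$$e^{-z^{*2}/v_\ell^2}/W_\ell\ \le\ g_\ell\ \le\ \mathbf 1_{H_\ell}+e^{-z^{*2}/(4v_\ell^2)}W_\ell.\tag{10}$$

Let $k$ be the least integer with $2v_k\le\gamma/\sqrt\kappa$, so that $2^k<4\sqrt\kappa/\gamma$.

*The procedure stops by stage $k$.* By (9), (10) and Lemmas A.1 and A.2,

$$\mathbb E_xg_k\le8N_k/T'+e^2\psi(2v_k)\le9N_k/T'.$$

Lemma D.1 then gives $\sum_{\mathcal P_2}g_k\le18N_k+\lambda\le19N_k$. These steps fail with total probability at most $7e^{-\lambda}$. Hence $L\le k+2$ and $N_T\le3N_k\le C\kappa D/\gamma^2$.

*Stopping earlier is harmless.* For each $\ell\le k$, apply Lemma A.2 with $f=e^{-z^{*2}/v_\ell^2}$ and $\theta=2^{k-\ell}$. By Cauchy–Schwarz and (10),

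$$\psi(v_\ell)^2\le\mathbb E_x[fW_\ell]\;\mathbb E_x[f/W_\ell]\le e^22^{k-\ell}\,\psi(v_\ell)\,\mathbb E_xg_\ell .$$

Lemma D.1 with $s=\lambda4^\ell$ gives $T'\,\mathbb E_xg_\ell\le2\sum_{\mathcal P_2}g_\ell+2\lambda4^\ell$. Summed over $\ell\le k$, these statements fail with probability at most $4e^{-\lambda}$. At the stopping stage they give $\mathbb E_xg_\ell\le39N_\ell/T'$, and so

$$v_\ell\psi(v_\ell)\le CD2^k/T\le C\sqrt\kappa\,D/(T\gamma).$$

The part $\mathcal P_3$ is independent of the stopping stage. Lemma A.3 therefore gives $\mathcal E\le C\sqrt\kappa\,D/(T\gamma)$, except with probability $7e^{-\lambda}$.

The total failure probability is at most $18e^{-\lambda}=\delta$. The stated bounds follow from $\gamma\ge\min\{(d/T)^{1/(2+\alpha)},\epsilon_0\}$. ∎

## B Proofs for Section 5

### B.1 The upper bound

Note that $K\le2\lambda$. If $n<2\lambda$, then $N\le C\lambda^2$. Theorem 5.1 is then trivial, because $r_{\rm lab}(N)\ge N^{-(1+\alpha)/2}$. So assume $n\ge2\lambda$, and put $\bar n=n/\lambda$ and $\bar T=T'/\lambda$. Then $2\le\bar n\le\bar T$.

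Fix one of the two runs in step 2. Let $p_\ell=\mathbb P_x(U_\ell)$ and $\Delta_\ell=\hat z_\ell-m$, and define

$$\eta_\ell=\mathbb E_x\big[\Delta_\ell^2\,\mathbf 1\{x\in U_\ell,\ |\Delta_\ell|>t_\ell\}\big].$$

**Lemma B.1.** *With probability at least $1-3e^{-\lambda}$, we have $\eta_\ell\le Cd_\ell\,(p_\ell/\bar n+1/\bar T)$.*

*Proof.* Condition on the earlier blocks, which fixes $U=U_\ell$. Scan block $\ell$ until $n$ points of $U$ have been found or the block ends. Let $J$ be the number of points scanned, and let $A$ be the ridge matrix.

The event $\{j\le J\}$ is determined by the first $j-1$ points. Apply Lemma D.1 to $\mathbf 1\{j\le J,\,x_j\in U\}$, and to the same indicator times $x_jx_j^\top$. With probability at least $1-2e^{-\lambda}$, the number of points found is at most $2Jp_\ell+\lambda$, and $J\Sigma_U\preceq2A$. The latter uses $\lambda+\log d\le\lambda_\ell$. Either $n$ points were found or $J=T'$, so

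$$1/J\le4p_\ell/n+1/T'.$$

Decompose $\Delta_\ell=\zeta+\beta$ as in (7), with parameter $\lambda_\ell$. By considering the larger of $|\zeta|$ and $|\beta|$,

$$\Delta_\ell^2\,\mathbf 1\{|\Delta_\ell|>t_\ell\}\le4\beta^2+4\zeta^2\,\mathbf 1\{|\zeta|>t_\ell/2\}.$$

By (7) and $J\Sigma_U\preceq2A$, we have $\mathbb E_x[\beta^2\mathbf 1_U]\le2\lambda_\ell/J$. For the noise there are two cases.

If $d_\ell=d$, Lemma D.2 gives, with probability at least $1-e^{-\lambda}$,

$$\mathbb E_x[\zeta^2\mathbf 1_U]\le2\|Z\|^2/J\le2(2d+3\lambda)/J\le\lambda_\ell/J .$$

If $d_\ell=t_\ell^{-2}$, then every $\zeta(x)$ has variance proxy $\sigma^2=1/\lambda_\ell=t_\ell^2/(32\lambda)$. Hence $\mathbb E\zeta^4\le16\sigma^4$ and $\mathbb P(|\zeta|>t_\ell/2)\le2e^{-4\lambda}$. By Cauchy–Schwarz, $\mathbb E[\zeta^2\mathbf 1\{|\zeta|>t_\ell/2\}]\le e^{-2\lambda}$. By Markov's inequality, the average of $\zeta^2\mathbf 1\{|\zeta|>t_\ell/2\}$ over $x$ is at most $e^{-\lambda}\le1/T$, with probability at least $1-e^{-\lambda}$.

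In both cases $\eta_\ell\le C\lambda_\ell/J$, and the lemma follows. ∎

**Proof of Theorem 5.1.** The counts of labels and batches are immediate.

*The first batch.* Let $\mathcal B=\{x\notin H:|\hat z_0(x)-m(x)|>v\}$. Here $v^2=16\lambda\tau$, so outside $H$ the bias is at most $v/4$. Each $x$ therefore lies in $\mathcal B$ with probability at most $2e^{-9\lambda/2}\le e^{-2\lambda}$. By Markov's inequality, $\mathbb P_x(\mathcal B)\le1/T$ except with probability $e^{-\lambda}$.

Assume this event, the event of Lemma A.1, and the $2K$ events of Lemma B.1. The total failure probability is at most $6(K+1)e^{-\lambda}\le\delta$.

Outside $H\cup V$, errors occur only on $\mathcal B$. They cost at most $1/T\le r_{\rm pool}(T)$. Let $\mathcal E_H$ and $\mathcal E_V$ be the contributions of $H$ and $V$ to the excess risk.

*A bound for either run.* Let $\gamma_1=r_{\rm pool}(\bar T)^{1/(1+\alpha)}$. It satisfies

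$$\min\{d,\gamma_1^{-2}\}=\bar T\gamma_1^{2+\alpha},\qquad\gamma_1\ge1/T .$$

Fix $\gamma\ge\gamma_1$, and let $j$ be the number of $\ell\ge1$ with $t_\ell\ge\gamma$. Then $j\le K$ and $t_j<2\gamma$, where $t_0=1$.

Consider a misclassified $x\in U_1$. Suppose there is a first $\ell\le j$ with $x\in U_\ell$ and $|\Delta_\ell(x)|>t_\ell$. Then $|m(x)|\le2t_{\ell-1}=4t_\ell\le4\Delta_\ell(x)^2/t_\ell$. If there is no such $\ell$, then $x\in U_{j+1}$ and $|m(x)|\le2t_j$. Hence

$$\mathcal E_{U_1}\lesssim\gamma^{1+\alpha}+\sum_{\ell\le j}\frac{d_\ell}{t_\ell}\Big(\frac{p_\ell}{\bar n}+\frac1{\bar T}\Big),
\qquad
\sum_{\ell\le j}\frac{d_\ell}{t_\ell\bar T}\le\frac{2\min\{d,\gamma_1^{-2}\}}{\bar T\gamma_1}=2r_{\rm pool}(\bar T).\tag{11}$$

*The run on $H$.* By Lemma A.1, $p_\ell\le\mathbb P_x(H)\le8\bar n/\bar T$. Taking $\gamma=\gamma_1$ in (11) gives $\mathcal E_H\lesssim r_{\rm pool}(\bar T)$.

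*The run on $V$.* Let $u=\min\{1,\sqrt{d/\bar n}\}$. On $V\setminus\mathcal B$ we have $|m|\le Cu$, so $p_\ell\lesssim u^\alpha+1/T$. If $\bar n\ge d^2$, this already gives

$$\mathcal E_V\lesssim u^{1+\alpha}+1/T=r_{\rm lab}(\bar n)+1/T .$$

Otherwise $u\ge\bar n^{-1/4}$. A point of $U_{\ell+1}$ has $|m|\le2t_\ell$ or $|\Delta_\ell|>t_\ell$, so

$$p_{\ell+1}\le\Big(\frac{2t_\ell}{\epsilon_0}\Big)^\alpha+\frac{\eta_\ell}{t_\ell^2}\le\Big(\frac{2t_\ell}{\epsilon_0}\Big)^\alpha+\frac C{\bar n\,t_\ell^4}\Big(p_\ell+\frac{\bar n}{\bar T}\Big).$$

Take $\gamma=\max\{\gamma_1,c\,\bar n^{-1/4}\}$, where $c\ge1$ depends only on $\alpha$ and satisfies $C/c^4\le2^{-1-\alpha}$. Induction gives $p_\ell\le2(4t_\ell/\epsilon_0)^\alpha+\bar n/\bar T$ for $\ell\le j$.

Put $s_\ell=\min\{t_\ell,u\}$, which lies in $[\bar n^{-1/4},u]$ for $\ell\le j$. Combining the two bounds on $p_\ell$, and then using (2),

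$$\frac{p_\ell}{\bar n}\lesssim\frac{s_\ell^\alpha}{\bar n}+\frac1{\bar T},\qquad\frac{d_\ell\,s_\ell^\alpha}{t_\ell\,\bar n}\le\frac{s_\ell^{\alpha-3}}{\bar n}\le r_{\rm lab}(\bar n).$$

Also $\gamma^{1+\alpha}\lesssim r_{\rm pool}(\bar T)+r_{\rm lab}(\bar n)$. So (11) gives $\mathcal E_V\lesssim K\,r_{\rm lab}(\bar n)+r_{\rm pool}(\bar T)$.

*Rescaling.* For $a\ge1$, the substitution $t\mapsto t/\sqrt a$ in (2) gives $r_{\rm lab}(N/a)\le a^{(1+\alpha)/2}r_{\rm lab}(N)$. Also $r_{\rm pool}(T/a)\le a\,r_{\rm pool}(T)$. Both $N/\bar n$ and $T/\bar T$ are at most $C\lambda^2$, which completes the proof. ∎

### B.2 The lower bounds

Let $t\in(0,1/8]$, and let $G,k,g$ be positive integers with

$$Gt^\alpha\le1,\qquad32kt^2\le1,\qquad1+G+Gkg\le d.\tag{12}$$

Choose orthonormal vectors $e_0$, $f_a$ and $e_{aij}$, for $a\le G$, $i\le k$ and $j\le g$. Give mass $t^\alpha/(kg)$ to each point

$$x_{aij}=\tfrac12(e_0+f_a+e_{aij}),$$

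and give the remaining mass to $e_0$. We call $a$ the *region* of the point and $i$ its *group*. For a region $a$ and a vector $\theta\in\{0,\dots,g\}^k$, let

$$w_{a,\theta}=\tfrac12e_0-\big(\tfrac12-2t\big)f_a-4t\sum_{i:\,\theta_i\ne0}e_{ai\theta_i}.$$

Then $\|w_{a,\theta}\|\le1$. In region $a$, we have $m(x_{aij})=-t$ if $\theta_i=j$, and $m(x_{aij})=t$ otherwise. On the rest of the support, $m\ge1/4$. Region $a$ has mass $t^\alpha$, so (1) holds.

**Lemma B.2.** *Fix $a$. Suppose that under every $w_{a,\theta}$ the expected number of queries in region $a$ is at most $M$, where $12Mt^2\le kg$. Then for some $\theta$, with probability at least $1/7$, we have $\mathcal E\ge t^{1+\alpha}/(8g)$.*

*Proof.* Draw the $\theta_i$ independently. Each equals $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,g\}$. Let $P_{ij}$ be the law of the transcript given $\theta_i=j$. Let $n_{ij}$ count the queries to copies of $x_{aij}$.

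The divergence between $\pm1$-valued variables with means $t$ and $-t$ is at most $3t^2$. For $j\ge1$, the chain rule and convexity of the divergence give

$$\mathrm{KL}(P_{i0}\,\|\,P_{ij})\le3t^2\,\mathbb E[n_{ij}\mid\theta_i=0]\le6t^2\,\mathbb E n_{ij}.$$

The average of the right side over $(i,j)$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_{i0},P_{ij})$ is at most $1/2$.

Let $E_i$ be the event that the output is $+1$ on all of group $i$ in region $a$. The probability of an error in this group is at least

$$\frac12P_{i0}(E_i^c)+\frac1{2g}\sum_{j=1}^gP_{ij}(E_i)\ge\frac12\Big(1-\frac1g\sum_{j=1}^g\mathrm{TV}(P_{i0},P_{ij})\Big).$$

So the expected fraction of groups with an error is at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/7$, and the same holds for some fixed $\theta$. Each group with an error costs at least $t^{1+\alpha}/(kg)$. ∎

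**Proof of Theorem 5.2.** Given $t\le1/8$ and $M>0$ with $72Mt^2\le d$, put

$$k_0=\lceil12Mt^2\rceil,\qquad k=\min\{k_0,\lfloor1/(32t^2)\rfloor\},\qquad h=\lceil k_0/k\rceil .$$

Then $h\le k_0$ and $kh\le2k_0-1$. Since $d\ge3$,

$$1+h+kh\le3k_0\le3\lceil d/6\rceil\le d .$$

If $h>1$, then $k_0>k\ge1/(64t^2)\ge1$. In that case $k_0\le24Mt^2$, and $h\le2k_0/k\le3072Mt^4$. Thus in all cases

$$h\le\max\{1,\,3072Mt^4\}.$$

(a) Take $G=1$, $g=h$ and $M=\min\{N,Tt^\alpha\}$. Provided $72Mt^2\le d$, condition (12) holds, and Lemma B.2 gives

$$\mathcal E\gtrsim t^{1+\alpha}\min\{1,1/(Mt^4)\}.$$

First let $t$ be one ninth of a maximizer in (2). Then $Mt^2\le d/81$, and we obtain $\mathcal E\gtrsim r_{\rm lab}(N)$.

Next let $t=r_{\rm pool}(T)^{1/(1+\alpha)}/9$. Then $Mt^2\le Tt^{2+\alpha}\le d/81$ and $Mt^4\le1$, so we obtain $\mathcal E\gtrsim r_{\rm pool}(T)$. The larger of the two rates is at least half their sum.

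(b) Take $t=\frac19\min\{\sqrt{d/N},\,N^{-1/(4+\alpha)}\}$, define $k$ and $h$ with $M=N$, and set $G=h$ and $g=1$. Since $3072Nt^{4+\alpha}\le1$, condition (12) holds.

The marginal is the same for all $(a,\theta)$, and hence so is the law of the single batch. Some region therefore receives at most $N/G$ queries in expectation, under every instance. As $12(N/G)t^2\le k$, Lemma B.2 gives $\mathcal E\ge t^{1+\alpha}/8$. ∎

## C Proofs for Section 6

**Lemma C.1.** *Let $S$ be chosen without looking at its labels, and suppose $|z^*(x_i)|\le b$ for all $i\in S$. Then estimator (3) is $\rho_b$-accurate.*

*Proof.* Fix $x$. Write $q=q_S(x)$, $\Omega=1+\cosh b$, $z_i^*=z^*(x_i)$ and $\xi_i=y_i-\mu(z_i^*)$. Note that $\sum_ia_i^2\le q$. The error splits into three terms:

$$\Delta(x)=-\lambda x^\top A_S^{-1}w^*+\sum_ia_i\omega(z_i)\xi_i+\sum_ia_i\big[z_i-z_i^*+\omega(z_i)(\mu(z_i^*)-\mu(z_i))\big].$$

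The first term is at most $R\sqrt{\lambda q}$ in absolute value.

The second term is at most

$$G_1=\sup_{w\in\mathcal K}\Big|\sum_ia_i\xi_i\,\omega(\langle w,x_i\rangle)\Big|$$

in absolute value. The function $\omega-2$ vanishes at $0$ and is $\Omega$-Lipschitz on $[-b,b]$. Use symmetrization with random signs $\varepsilon_i$, and then the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). Each step costs a factor 2, and we get

$$\mathbb EG_1\le2\sqrt q+4\Omega R\;\mathbb E\Big\|\sum_i\varepsilon_ia_i\xi_ix_i\Big\|\le5\Omega R\sqrt q .$$

Since $|\mu''|\le1$, Taylor's theorem bounds the absolute value of the third term by $\Omega\sum_i|a_i|(z_i-z_i^*)^2$. As $w^*\in\mathcal K$, the optimality of $w_x$ gives

$$\sum_i|a_i|\,(\mu(z_i)-y_i)(z_i-z_i^*)\le0 .$$

Using $\mu'\ge1/\Omega$ on $[-b,b]$, we deduce

$$\frac1\Omega\sum_i|a_i|(z_i-z_i^*)^2\le\sum_i|a_i|\,\xi_i\,(z_i-z_i^*)\le2RG_2,\qquad G_2=\Big\|\sum_i|a_i|\xi_ix_i\Big\|.$$

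So the third term is at most $2R\Omega^2G_2$ in absolute value, and $\mathbb EG_2\le\sqrt q$.

Changing $y_i$ changes $G_1$ by at most $2\Omega|a_i|$ and $G_2$ by at most $2|a_i|$. By the bounded differences inequality, with probability at least $1-2e^{-s}$,

$$|\Delta(x)|\le\sqrt q\,\Big[R\sqrt\lambda+\Omega(5R+\sqrt{2s})+2R\Omega^2(1+\sqrt{2s})\Big]\le6R\Omega^2\sqrt{q(\lambda+s)} .$$

The last step uses $\Omega\ge2$ and $R,\lambda\ge1$. Integrating this tail bound gives

$$\mathbb E\exp\Big(\frac{\Delta(x)^2}{144R^2\Omega^4q}\Big)\le\tfrac53\,e^{\lambda/4}\le e^\lambda.\qquad∎$$

**Proof of Theorem 6.1.** Part (a) follows from Lemmas C.1 and A.3 and from (8), by choosing $\gamma$ as in the proof of Theorem 4.1. The last assertion holds because the proof of Theorem 4.2 used only accuracy.

For (b), let $\mathcal B=\{x\notin H_0:|\hat z_0(x)-z^*(x)|>1\}$. The threshold in the first batch is $\tau=1/(3\rho_R\lambda_0)$. By (6), each $x$ therefore lies in $\mathcal B$ with probability at most $e^{-2\lambda_0}$.

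By Markov's inequality, Lemma A.1 and a union bound, the following all hold except with probability $(6+T)e^{-\lambda_0}\le\delta/2$:

- $\mathbb P_x(\mathcal B)\le e^{-\lambda_0}\le1/T$;
- $\mathbb P_x(H_0)\le CN_0/T$;
- no point of the second half of the pool lies in $\mathcal B$.

Outside $U$, errors occur only on $H_0\cup\mathcal B$. They cost at most $CN_0/T$.

Now condition on the first half. The vectors $x_i\mathbf 1_U(x_i)$ are i.i.d., so Lemma A.1 applies with leverage $q_S\mathbf 1_U$. Zero vectors are never selected. If the second half avoids $\mathcal B$, every selected point thus has $|z^*|\le2$, and Lemma C.1 applies with $b=2$.

For the analysis, redefine $\Delta$ to be zero outside $U$, and zero everywhere if the second half meets $\mathcal B$. That event does not depend on the labels of the second half. The redefined $\Delta$ satisfies (6) with $\rho_2\le CR^2$ and leverage $q_S\mathbf 1_U$. The second inequality of Lemma A.3 then bounds the contribution of $U$ by $\lesssim r(R^2d\lambda)$, except with probability $7e^{-\lambda}=\delta/2$. ∎

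## D Ancillary technical results

Both lemmas are standard. For the matrix case of the first, see Tropp (2011).

**Lemma D.1.** *Let $X_1,\dots,X_n$ be an adapted sequence, let $M_j$ be the conditional mean of $X_j$ given the past, and let $s>0$. If $X_j\in[0,b]$, then each of*

$$\sum_jX_j\le2\sum_jM_j+bs,\qquad\sum_jM_j\le2\sum_jX_j+2bs$$

*holds with probability at least $1-e^{-s}$. If the $X_j$ are $d\times d$ matrices with $0\preceq X_j\preceq I$, then with probability at least $1-e^{-s}$,*

$$\sum_jM_j\preceq2\sum_jX_j+2(s+\log d)I .$$

*Proof.* Rescale so that $b=1$, and let $c=1-1/e>1/2$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-cx$. Hence $\exp\sum_j(X_j-2M_j)$ and $\exp\sum_j(cM_j-X_j)$ are supermartingales.

For matrices, the second inequality gives $\log\mathbb E[e^{-X_j}\mid\text{past}]\preceq-cM_j$. By Lieb's concavity theorem, $\operatorname{tr}\exp\sum_j(cM_j-X_j)$ is then a supermartingale starting at $d$. Markov's inequality gives all three claims. ∎

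**Lemma D.2** (Hsu, Kakade and Zhang, 2012). *Suppose $\mathbb Ee^{\langle u,Z\rangle}\le e^{\|u\|^2/2}$ for all $u$, and let $M\succeq0$ be fixed. With probability at least $1-e^{-s}$,*

$$Z^\top MZ\le\operatorname{tr}M+2\sqrt{s\operatorname{tr}(M^2)}+2s\|M\|\le2\operatorname{tr}M+3s\|M\| .$$
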